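# A Short Convergence Proof for a Modified Hestenes-Stiefel Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Wei, Huang and Tao proved that their modified Hestenes-Stiefel (MHS) method satisfies $\liminf\|g_k\|=0$ when the level set is bounded, the gradient is Lipschitz continuous, and the weak Wolfe-Powell conditions, the sufficient descent condition and Property $(*)$ hold. We derive this theorem from one inequality: if the gradients stay away from zero, a weighted length of the search direction is at least halved at each iteration, up to an additive constant. The proof uses no Zoutendijk condition, no series and no counting of large steps. Property $(*)$ need not be assumed, and continuity of the gradient replaces Lipschitz continuity.

**Keywords** conjugate gradient method; Wolfe-Powell line search; potential function; global convergence.

**MR(2000) Subject Classification** 90C30

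## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for minimizing $f$ computes

$$x_{k+1}=x_k+t_kd_k,\qquad t_k>0, \tag{1.1}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.2}$$

where $g_k=g(x_k)$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. The Hestenes-Stiefel (HS), Polak-Ribière-Polyak (PRP) and Dai-Yuan (DY) methods take

$$\beta_{k+1}^{\rm HS}=\frac{g_{k+1}^{\rm T}y_k}{d_k^{\rm T}y_k},\qquad \beta_{k+1}^{\rm PRP}=\frac{g_{k+1}^{\rm T}y_k}{\|g_k\|^2},\qquad \beta_{k+1}^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^{\rm T}y_k}.$$

Fix $0<\delta<\sigma<1$. The weak Wolfe-Powell (WWP) line search [9] requires

$$f(x_{k+1})-f(x_k)\le\delta t_kg_k^{\rm T}d_k, \tag{1.3}$$

$$g_{k+1}^{\rm T}d_k\ge\sigma g_k^{\rm T}d_k. \tag{1.4}$$

The strong Wolfe-Powell (SWP) line search requires (1.3) and

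$$|g_{k+1}^{\rm T}d_k|\le\sigma|g_k^{\rm T}d_k|. \tag{1.5}$$

The sufficient descent condition asks for a constant $c>0$ such that

$$g_k^{\rm T}d_k\le-c\|g_k\|^2\quad\text{for all }k. \tag{1.6}$$

Powell [7] showed that the PRP and HS methods may cycle away from all stationary points. Gilbert and Nocedal [3] recovered convergence, under (1.6) and standard assumptions, for nonnegative parameters that are small after small steps, a feature they called Property $(*)$. Their key observation is that long directions turn slowly, so that a bounded level set leaves room for few large steps. Hager and Zhang [4] adapted this argument to their own method and arranged it to end with a uniform bound on the directions. Wei, Huang and Tao [8] introduced the MHS method and proved its convergence along the lines of [3].

The shortest earlier proof we know for the MHS method is that of Dai and Yuan [1, 2], which applies because the MHS parameter lies between $0$ and $\beta_k^{\rm DY}$. All these proofs use a Lipschitz gradient and the Zoutendijk condition [10]. Li, Ni and Zhang [5] dispensed with Lipschitz continuity for a different method, whose parameter is truncated to enforce an angle condition.

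In this paper we prove the main theorem of [8] by following the single quantity

$$\|d_k\|\exp\big(-C\,x_k^{\rm T}d_k/\|d_k\|\big),$$

where $C$ is a constant. A large step may produce a large $\beta_{k+1}$, but it also moves the iterate forward along $d_k$, and the exponential factor shrinks enough to compensate. The geometric idea comes from [3], and the aim of bounding $d_k$ from [4]. Our contribution is this potential and its one-step estimate, which we have not seen elsewhere.

Section 2 recalls the method, and Section 3 proves its convergence. Section 4 compares the proof with the earlier ones, and Section 5 concludes.

## 2. Algorithm and preliminaries

The MHS parameter of [8] is

$$\beta_{k+1}=\frac{N_k}{d_k^{\rm T}y_k},\qquad N_k=\|g_{k+1}\|^2-\frac{(g_{k+1}^{\rm T}g_k)^2}{\|g_k\|^2}. \tag{2.1}$$

The numerator equals $\min_{\mu\in\mathbb R}\|g_{k+1}-\mu g_k\|^2$. Taking $\mu=0$ and $\mu=1$, we get

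$$0\le N_k\le\min\{\|g_{k+1}\|^2,\ \|y_k\|^2\}. \tag{2.2}$$

**Algorithm 2.1** (MHS method [8])

Step 0. Choose $x_1\in\mathbb R^n$ and put $d_1=-g_1$, $k=1$. Stop if $g_1=0$.

Step 1. Choose $t_k$ by the SWP line search and form $x_{k+1}$ by (1.1). Stop if $g_{k+1}=0$.

Step 2. Form $d_{k+1}$ by (2.1) and (1.2), increase $k$ by one, and return to Step 1.

Besides $f\in C^1(\mathbb R^n)$, we need only the following assumption.

**Assumption A** The level set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

Then $\Omega$ is compact, $f$ is bounded below, and $g$ is bounded and uniformly continuous on $\Omega$. Under (1.3) and (1.6), the values $f(x_k)$ decrease and all iterates lie in $\Omega$. As in [8], we suppose from now on that $g_k\ne0$ for all $k$, since otherwise a stationary point has been found.

## 3. Global convergence results

We first check that Algorithm 2.1 satisfies (1.6). This is the computation of [8, Theorem 3.1] with a sharper last estimate, which removes the restriction $\sigma<1/2$. It is needed only for Corollary 3.1.

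**Theorem 3.1** *Consider (1.1)–(1.2) with the parameter (2.1) and the SWP line search. Then (1.6) holds with $c=1/(1+\sigma)$.*

**Proof** The case $k=1$ is clear. Assume the inequality for $k$, and put $r=g_{k+1}^{\rm T}d_k/|g_k^{\rm T}d_k|$. Then $|r|\le\sigma$ and $d_k^{\rm T}y_k=(1+r)|g_k^{\rm T}d_k|>0$. By (2.2),

$$g_{k+1}^{\rm T}d_{k+1}=-\|g_{k+1}\|^2+\frac{r}{1+r}N_k\le\Big(-1+\frac{\sigma}{1+\sigma}\Big)\|g_{k+1}\|^2=-\frac{\|g_{k+1}\|^2}{1+\sigma}.\qquad\square$$

The next lemma contains the new estimate. It involves neither the line search nor the formula (2.1).

**Lemma 3.1** *In (1.1)–(1.2), suppose that there are constants $R,\Gamma,C>0$ such that, for all $k$,*

$$\|x_k\|\le R,\qquad\|g_k\|\le\Gamma,\qquad 0\le\beta_{k+1}\le\tfrac12e^{C\|s_k\|}. \tag{3.1}$$

*Then $\{d_k\}$ is bounded.*

**Proof** For $\|x\|\le R$, define $W(x,0)=0$ and

$$W(x,d)=\|d\|\,e^{-Cx^{\rm T}u},\qquad u=d/\|d\|,\quad d\ne0.$$

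This function is continuous and positively homogeneous in $d$. For $d\neq0$, its gradient in $d$ is $e^{-Cx^{\rm T}u}\big[u-C(I-uu^{\rm T})x\big]$, whose norm is at most $K=(1+CR)e^{CR}$. Hence $W(x,\cdot)$ is $K$-Lipschitz on $\mathbb R^n$.

The step $s_k$ points along $d_k$, so $W(x_{k+1},d_k)=e^{-C\|s_k\|}W(x_k,d_k)$. Therefore (1.2) and (3.1) give

$$
\begin{aligned}
W(x_{k+1},d_{k+1})&\le W(x_{k+1},\beta_{k+1}d_k)+K\Gamma\\
&=\beta_{k+1}e^{-C\|s_k\|}\,W(x_k,d_k)+K\Gamma\\
&\le\tfrac12W(x_k,d_k)+K\Gamma.
\end{aligned}\tag{3.2}
$$

Since $W(x_1,d_1)\le K\Gamma$, we have $W(x_k,d_k)\le2K\Gamma$ for all $k$. Thus $\|d_k\|\le2K\Gamma e^{CR}$. $\square$

We can now prove the main theorem. It contains [8, Theorem 3.2], which also assumes a Lipschitz gradient, Property $(*)$, and the particular value $c=(1-2\sigma)/(1-\sigma)>0$.

**Theorem 3.2** *Let $f\in C^1(\mathbb R^n)$ satisfy Assumption A. Consider (1.1)–(1.2) with the parameter (2.1) and the WWP line search, and suppose that (1.6) holds for some $c>0$. Then*

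$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof** Otherwise $\|g_k\|\ge\gamma>0$ for all $k$. By (1.4) and (1.6),

$$d_k^{\rm T}y_k\ge(1-\sigma)c\gamma^2=:\eta>0, \tag{3.3}$$

so (2.2) gives $0\le\beta_{k+1}\le\|y_k\|^2/\eta$. As $g$ is bounded and uniformly continuous on $\Omega$, there are $b>1$ and $\lambda>0$ such that

$$0\le\beta_{k+1}\le b\ \text{ for all }k,\qquad\beta_{k+1}\le\tfrac12\ \text{ whenever }\|s_k\|\le\lambda. \tag{3.4}$$

Thus (3.1) holds with $C=\lambda^{-1}\ln(2b)$, and $\{d_k\}$ is bounded by Lemma 3.1.

By (1.3) and (1.6), $\delta c\gamma^2t_k\le f(x_k)-f(x_{k+1})\to0$. Hence $s_k=t_kd_k\to0$, and $y_k\to0$ by uniform continuity. So $d_k^{\rm T}y_k\to0$, contrary to (3.3). $\square$

**Corollary 3.1** *Let $f\in C^1(\mathbb R^n)$ satisfy Assumption A. For any $0<\delta<\sigma<1$, Algorithm 2.1 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

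**Proof** An SWP step exists along any descent direction of a $C^1$ function that is bounded below [6, Lemma 3.1]. So the induction in Theorem 3.1 shows that the algorithm is well defined and satisfies (1.6). For descent directions (1.5) implies (1.4), and Theorem 3.2 applies. $\square$

**Remark 3.1** The proof of Theorem 3.2 uses (2.1) only to obtain (3.4). Property $(*)$ says that, if $\|g_k\|$ is bounded above and away from zero, there are $b>1$ and $\lambda>0$ with $|\beta_{k+1}|\le b$ for all $k$ and $|\beta_{k+1}|\le1/(2b)$ whenever $\|s_k\|\le\lambda$. For nonnegative parameters this implies (3.4). Hence Theorem 3.2, with its other hypotheses unchanged, holds for every nonnegative parameter with Property $(*)$. This is the Gilbert-Nocedal theorem [3] for the WWP line search, without Lipschitz continuity.

## 4. Comparison with earlier proofs

The proof in [8] first establishes the Zoutendijk condition

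$$\sum_k\frac{(g_k^{\rm T}d_k)^2}{\|d_k\|^2}<\infty. \tag{4.1}$$

It then quotes two lemmas that go back to [3]. One says that the changes in $d_k/\|d_k\|$ are square summable, and the other produces blocks of iterations in which most steps are large. A final counting argument shows that the iterates would leave $\Omega$. Inequality (3.2) replaces all four stages.

The Dai-Yuan proof [1, 2] is the closer competitor. Put $D_k=-g_k^{\rm T}d_k$. For the MHS method, that proof consists of these steps:

1. Prove by induction that $D_k>0$ and $0\le\beta_{k+1}\le D_{k+1}/D_k$.
2. Square (1.2), divide by $D_{k+1}^2$, complete a square and sum, to obtain $\|d_k\|^2/D_k^2\le\sum_{j\le k}\|g_j\|^{-2}$.
3. Derive a lower bound on $t_k$ from Lipschitz continuity, and from it prove (4.1).
4. Contradict (4.1) by the divergence of the harmonic series.

That argument lets $\|d_k\|/D_k$ grow like $\sqrt k$, so it needs both the exact comparison in step 1 and a matching summability theorem. Ours shows that the directions do not grow at all. The crude bound (3.4), with arbitrary constants, takes the place of step 1, and the linear inequality (3.2) takes the place of step 2. Steps 3 and 4 reduce to the fact that $f(x_k)-f(x_{k+1})\to0$. This is the sense in which the present proof is simpler, and it is also why Lipschitz continuity is not needed.

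The Dai-Yuan proof retains an advantage outside the setting of [8]. For a function that is bounded below and has a Lipschitz gradient, it needs neither (1.6) nor Assumption A. We use both, as does [8, Theorem 3.2].

## 5. Conclusion

For a continuously differentiable function with a bounded level set, the MHS method satisfies $\liminf\|g_k\|=0$ under the WWP line search with sufficient descent, and under the SWP line search with no further condition. Both results follow from the one-step estimate (3.2). Under the WWP line search with sufficient descent, the same estimate covers every nonnegative parameter with Property $(*)$.

## References

[1] DAI Yuhong, YUAN Yaxiang. *A nonlinear conjugate gradient method with a strong global convergence property* [J]. SIAM J. Optim., 1999, **10**(1): 177–182.

[2] DAI Yuhong, YUAN Yaxiang. *An efficient hybrid conjugate gradient method for unconstrained optimization* [J]. Ann. Oper. Res., 2001, **103**: 33–47.

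[3] GILBERT J C, NOCEDAL J. *Global convergence properties of conjugate gradient methods for optimization* [J]. SIAM J. Optim., 1992, **2**(1): 21–42.

[4] HAGER W W, ZHANG Hongchao. *A new conjugate gradient method with guaranteed descent and an efficient line search* [J]. SIAM J. Optim., 2005, **16**(1): 170–192.

[5] LI Bingjie, NI Tianhao, ZHANG Zhenyue. *A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient* [R]. arXiv:2204.07930, 2022.

[6] NOCEDAL J, WRIGHT S J. *Numerical Optimization* [M]. 2nd ed., Springer, New York, 2006.

[7] POWELL M J D. *Nonconvex minimization calculations and the conjugate gradient method* [C]. Lecture Notes in Math. 1066, Springer, Berlin, 1984, 122–141.

[8] WEI Zengxin, HUANG Haidong, TAO Yanrong. *A modified Hestenes-Stiefel conjugate gradient method and its convergence* [J]. J. Math. Res. Exposition, 2010, **30**(2): 297–308.

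[9] WOLFE P. *Convergence conditions for ascent methods* [J]. SIAM Rev., 1969, **11**: 226–235.

[10] ZOUTENDIJK G. *Nonlinear programming, computational methods* [C]. Integer and Nonlinear Programming, North-Holland, Amsterdam, 1970, 37–86.
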